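\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\dev}{\mathbf{d}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{A short analysis of blocked randomized deflation for\\ fixed-threshold low-rank matrix approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-rank approximation within a threshold can be computed by repeatedly sampling a block of vectors from the range of a matrix and projecting it out. Liu and Yu showed that this deflation lowers the numerical rank by the block size and nearly preserves the small singular values. They also bounded the residual and the computed singular values. We give a short, self-contained proof of these results, using the max--min principle, Bessel's inequality and the rotational invariance of the Gaussian distribution. The deflation theorem comes from one test vector, found by counting dimensions, and needs no perturbation theory. The proof also removes several hypotheses, reduces the probabilistic constant, and gives the sharp condition on the subspace error under which the numerical rank drops correctly.
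\end{abstract}

\noindent{\bf Key words.} randomized low-rank approximation; numerical rank; deflation; max--min principle

\section{Introduction}

Large data matrices from text collections, images and videos are often replaced by matrices of much smaller rank. Either the rank is prescribed, or a threshold $\theta$ is prescribed and the rank has to be discovered. This paper concerns the second problem. Let $A\in\R^{m\times n}$, $m\ge n$, have the singular value decomposition (SVD) $A=U\Sigma V^T$ with $U=[u_1~\ldots~u_m]$, and put $U_{(t)}=[u_1~\ldots~u_t]$. When
\begin{equation}\label{gap}
\sigma_1\ge\cdots\ge\sigma_k>\theta>\sigma_{k+1}\ge\cdots\ge\sigma_n,
\end{equation}
the task is to find the numerical rank $k$ and to approximate the span of $U_{(k)}$.

Adaptive randomized methods \cite{hmt,mv,ygl} enlarge an orthonormal basis $Q$ until a norm of $(I-QQ^T)A$ is small. Lee, Li and Zeng \cite{llz} instead remove one approximate singular vector at a time and compare the next singular value with $\theta$. They describe the spectrum after deflation by vectors lying exactly in the span of $U_{(k)}$. Liu and Yu \cite{ly} introduced blocked randomized versions of this method, {\sf blarank} and {\sf sblarank}, which were carried over to tensors in \cite{lg}. Their main results, \cite[Theorems 3.4 and 3.6]{ly}, treat inexact blocks and are restated in Theorem~\ref{thm:main} below.

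The proof in \cite{ly}, the only one we know, has three ingredients. For deflation, it splits $Q$ into two components and takes a QR factorization of each. This produces a nearby exact subspace, to which \cite[Theorem 4.2]{llz} applies, and the conclusion is transferred back through a projector distance and the perturbation theory of singular values. For a single block, it quotes Saibaba's bounds \cite{sa}, which are derived from an explicit formula for $QQ^T$ and semidefinite matrix inequalities. For the probability, it quotes Gu \cite[Theorem 5.8]{gu}, who combines Gaussian concentration with a tail bound for the Gaussian pseudoinverse.

\medskip
{\it A. Our contributions}

We prove Theorem~\ref{thm:main} in full without these three quoted results. The main simplification is to work on the orthogonal complement of the range of $Q$, where $A^T$ and the transpose of the deflated matrix agree. One dimension count bounds each deflated singular value from below, and a second bounds it from above. The auxiliary subspace, the exact deflation theorem and the perturbation step all disappear. For a single block we never compute the projector: we use only that $I-QQ^T$ annihilates the sample. The probability estimate is reduced to the density of one normal variable.

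The individual devices have precedents. The lower bound in Lemma~\ref{lem:defl} is Cauchy interlacing. The upper bound is an instance of Knyazev's inequality for Ritz values (\cite{kn}; see \cite[(2.10)]{ka}), for the matrix $-AA^T$ and the trial space orthogonal to $Q$. Projecting a test vector onto the trial space also goes back to that work. The basis used in Theorem~\ref{thm:block} comes from \cite{hmt} and appears in \cite{sa,ly}. We treat its columns as test vectors, as in the classical theory of subspace iteration \cite[Chapter 14]{pa}, and we eliminate the leading block of the residual in the manner of \cite{bdm}; see \cite[Section 4.4]{ekn} for a recent account of such residual bounds. The Gaussian test vector in Lemma~\ref{lem:gauss} is taken from Sankar, Spielman and Teng \cite[Theorem 3.3]{sst}. Our contribution is the short route to Theorem~\ref{thm:main}, with each step proved directly, and the sharper statements that it yields.

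\medskip
{\it B. Notation}

We write $\Ran(M)$ for the range of $M$ and $\|\cdot\|$ for the Euclidean or spectral norm. An inequality in $\|\cdot\|_{2,F}$ holds in both the spectral and the Frobenius norm. The singular values $\sigma_j(M)$ are listed in decreasing order and continued by zeros, and $\sigma_j=\sigma_j(A)$. The number of singular values of $M$ above $\theta$ is $\rank_\theta(M)$. A Gaussian matrix or vector has independent standard normal entries, and ${\sf orth}(Y)$ is an orthonormal basis of $\Ran(Y)$. For $Q$ and $W$ with orthonormal columns, the deviation of $\Ran(Q)$ from $\Ran(W)$ is
\[
\dev(Q,W)=\|(I-WW^T)Q\|=\|Q^T(I-WW^T)\|.
\]
We use the max--min principle \cite[Section 8.6]{gv} in the form
\begin{equation}\label{mm}
\sigma_j(M)=\max_{\dim\mathcal S=j}\ \min_{0\ne y\in\mathcal S}\frac{\|M^Ty\|}{\|y\|}.
\end{equation}

\section{Blocked randomized deflation}

Fix a block size $b<n$ and a power parameter $q\ge0$. (For $b=n$, one block captures the whole range of $A$.) Start with an empty matrix $Q_{[0]}$ and with $P_0=I$. Step $\ell$ draws a fresh Gaussian matrix $\Omega_\ell\in\R^{n\times b}$ and sets
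\begin{equation}\label{alg}
\begin{aligned}
B&=P_{\ell-1}A, & Q_\ell&={\sf orth}\big((BB^T)^qB\Omega_\ell\big),\\
Q_{[\ell]}&=[Q_{[\ell-1]}~~Q_\ell],\qquad & P_\ell&=I-Q_{[\ell]}Q_{[\ell]}^T.
\end{aligned}
\end{equation}
The process stops when $Q_\ell^TA$ has a singular value below $\theta$. In exact arithmetic, {\sf blarank} and {\sf sblarank} compute these blocks up to a change of basis within each block, which affects none of the quantities below. As in \cite{ly}, $Q_\ell$ denotes the full block, before the stopping test discards any columns.

Split a thin SVD of $B$ after its first $b$ singular values:
\begin{equation}\label{svdB}
B=W_1D_1X_1^T+W_2D_2X_2^T,\quad
D_1={\rm diag}(\tilde\sigma_1,\ldots,\tilde\sigma_b),\quad
D_2={\rm diag}(\tilde\sigma_{b+1},\ldots,\tilde\sigma_n).
\end{equation}
For the starting matrix $\Omega=\Omega_\ell$, put
\begin{equation}\label{H}
G_1=X_1^T\Omega,\qquad G_2=X_2^T\Omega,\qquad H=G_2G_1^{-1},\qquad
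\tau_j=\tilde\sigma_{b+1}/\tilde\sigma_j\quad(1\le j\le b).
\end{equation}
Finally, let $\epsilon_\ell=\dev(Q_{[\ell]},U_{(b\ell)})$, with $\epsilon_0=0$. The statement to be proved is the following.

\begin{theorem}[{\cite[Theorem 3.4, Corollary 3.5, Theorem 3.6]{ly}}]\label{thm:main}
Let $A$ satisfy \eqref{gap}.

{\rm(i)} Suppose that $\epsilon=\dev(Q_{[\ell]},U_{(k)})<1$ and $\sigma_{k+1}+\epsilon\sigma_1<\theta<\sigma_k-\epsilon\sigma_1$. Then
\[
\rank_\theta(P_\ell A)=k-b\ell,\qquad
|\sigma_{j-b\ell}(P_\ell A)-\sigma_j|\le\epsilon\sigma_1\quad(j>k).
\]

{\rm(ii)} Suppose that $\epsilon_\ell<1$ and $\sigma_{b\ell}-\sigma_{b\ell+1}>2\epsilon_\ell\sigma_1$. Then $|\sigma_j(P_\ell A)-\sigma_{b\ell+j}|\le\epsilon_\ell\sigma_1$ for $j\ge1$.

{\rm(iii)} Suppose that $\epsilon_{\ell-1}<1$ and $\sigma_{b\ell}-\sigma_{b\ell+1}>2\epsilon_{\ell-1}\sigma_1$. Then, almost surely,
\begin{gather}
\|P_\ell A\|_{2,F}\le\big(1+\tau_b^{4q}\|H\|^2\big)^{1/2}\|D_2\|_{2,F},\label{m1}\\
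\tilde\sigma_j\ge\sigma_j(Q_\ell^TA)\ge
\frac{\tilde\sigma_j}{\big(1+\tau_j^{4q+2}\|G_2\|^2\|G_1^{-1}\|^2\big)^{1/2}}\quad(1\le j\le b),\label{m2}\\
|\tilde\sigma_j-\sigma_{b(\ell-1)+j}|\le\epsilon_{\ell-1}\sigma_1\quad(j\ge1),\qquad
\tau_b\le\frac{\sigma_{b\ell+1}+\epsilon_{\ell-1}\sigma_1}{\sigma_{b\ell}-\epsilon_{\ell-1}\sigma_1}<1.\label{m3}
\end{gather}
For $0<\delta<1$, with probability at least $1-\delta$ over $\Omega_\ell$, the bound \eqref{m1} holds with $\|H\|$ replaced by
\[
\mathcal C_{\delta,b,b}=\frac{4e\sqrt b}{\delta}\Big(\sqrt{n-b}+\sqrt b+\sqrt{2\log(2/\delta)}\Big).
\]
\end{theorem}

\section{Sampled subspaces and the decrease of numerical rank}

We first estimate $\|H\|$, then analyze one block, and then describe the effect of deflation. These three arguments are independent, and Theorem~\ref{thm:main} follows from them by substitution.

\begin{lemma}\label{lem:gauss}
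Let $G_1\in\R^{b\times b}$ and $G_2\in\R^{(n-b)\times b}$ be independent Gaussian matrices, and let $H=G_2G_1^{-1}$. Then $\Prob(\|H\|>s)\le3\sqrt{b(n-b)}/s$ for every $s>0$.
\end{lemma}

\begin{proof}
The matrix $G_1$ is invertible almost surely. Let $\nu$ be a unit normal to its last $b-1$ rows, chosen as a function of those rows, and let $\gamma$ be the inner product of $\nu$ with the first row. Then $G_1\nu=\gamma e_1$, so $He_1=f/\gamma$ with $f=G_2\nu$. Conditioning on $\nu$ shows that $f\in\R^{n-b}$ and $\gamma\in\R$ are independent and Gaussian.

Take a Gaussian vector $g\in\R^b$ independent of $G_1,G_2$. By the rotational invariance of $G_1$, $\|Hg\|$ has the same law as $\|g\|\|He_1\|=\|g\|\|f\|/|\gamma|$. On the other hand, $\|Hg\|\ge\|H\||v^Tg|$ for a leading right singular vector $v$ of $H$. Given $H$, the event $|v^Tg|\ge1$ has probability greater than $0.3$. Since the density of $\gamma$ is less than $0.4$,
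\[
0.3\,\Prob(\|H\|>s)\le\Prob(\|Hg\|>s)
=\Prob\Big(|\gamma|<\frac{\|g\|\|f\|}{s}\Big)
\le\frac{0.8\,\E\|g\|\,\E\|f\|}{s}\le\frac{0.8\sqrt{b(n-b)}}{s}.\qedhere
\]
\end{proof}

The next result is deterministic and requires no gap between $\tilde\sigma_b$ and $\tilde\sigma_{b+1}$.

\begin{theorem}\label{thm:block}
Let $B\in\R^{m\times n}$ and $\Omega\in\R^{n\times b}$, with the notation \eqref{svdB}--\eqref{H}. Assume that $\tilde\sigma_b>0$ and that $G_1$ is invertible. Then $Q={\sf orth}((BB^T)^qB\Omega)$ has $b$ columns, and
\begin{gather}
\|(I-QQ^T)B\|_{2,F}\le\big(1+\tau_b^{4q}\|H\|^2\big)^{1/2}\|D_2\|_{2,F},\label{b1}\\
\tilde\sigma_j\ge\sigma_j(Q^TB)\ge\tilde\sigma_j\big(1+\tau_j^{4q+2}\|H\|^2\big)^{-1/2}\quad(1\le j\le b).\label{b2}
\end{gather}
\end{theorem}

\begin{proof}
The sample equals $W_1D_1^{2q+1}G_1+W_2D_2^{2q+1}G_2$. Multiplying it on the right by $G_1^{-1}D_1^{-2q-1}$ shows that $\Ran(Q)$ has the basis
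\begin{equation}\label{Z}
Z=W_1+W_2F,\qquad F=D_2^{2q+1}HD_1^{-2q-1}.
\end{equation}
Put $P=I-QQ^T$. From $PZ=0$ we get $PW_1=-PW_2F$. Substitution in \eqref{svdB} gives
\begin{equation}\label{fact}
PB=PW_2\,D_2\,(X_2^T-EX_1^T),\qquad E=D_2^{2q}HD_1^{-2q}.
\end{equation}
Here $\|PW_2\|\le1$, and the last factor has squared norm $\|I+EE^T\|\le1+\tau_b^{4q}\|H\|^2$. This is \eqref{b1}.

The vectors $y=Zx$ with $x\in{\rm span}\{e_1,\ldots,e_j\}$ form a $j$-dimensional subspace of $\Ran(Q)$, on which
\[
\|B^Ty\|\ge\|D_1x\|\ge\tilde\sigma_j\|x\|,\qquad
\|y\|^2=\|x\|^2+\|Fx\|^2\le\big(1+\tau_j^{4q+2}\|H\|^2\big)\|x\|^2.
\]
Now $\sigma_j(Q^TB)$ is the max--min \eqref{mm} for $B$, restricted to subspaces of $\Ran(Q)$. Both inequalities in \eqref{b2} follow.
\end{proof}

We turn to deflation. In the following lemma $Q$ may have any number of columns and need not come from an algorithm.

\begin{lemma}\label{lem:defl}
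Let $Q\in\R^{m\times d}$ have orthonormal columns, let $P=I-QQ^T$, and let $\epsilon=\dev(Q,U_{(t)})$, where $0\le d\le t\le n$. Then
\begin{align}
\sigma_{j-d}(PA)&\ge\sigma_j &&(j>d),\label{low}\\
\sigma_{j-d}(PA)&\le\big(\epsilon^2\sigma_1^2+(1-\epsilon^2)\sigma_j^2\big)^{1/2}\le\sigma_j+\epsilon\sigma_1 &&(j>t).\label{up}
\end{align}
\end{lemma}

\begin{proof}
For $y\perp\Ran(Q)$ we have $(PA)^Ty=A^Ty$. If $j\le n$, the space $\Ran(U_{(j)})\cap\Ran(Q)^\perp$ has dimension at least $j-d$, and $\|A^Ty\|\ge\sigma_j\|y\|$ on it. Thus \eqref{mm} gives \eqref{low}, which is trivial for $j>n$.

For \eqref{up} we may assume that $s=\sigma_{j-d}(PA)>0$ and $\epsilon<1$. The span $\mathcal L$ of the leading $j-d$ left singular vectors of $PA$ is then orthogonal to $\Ran(Q)$. Having dimension $j$, the space $\Ran(Q)\oplus\mathcal L$ contains a unit vector $z$ orthogonal to $u_1,\ldots,u_{j-1}$. In particular $z\perp\Ran(U_{(t)})$, so $\|Q^Tz\|\le\epsilon$. Hence $y=Pz/\|Pz\|$ is a unit vector of $\mathcal L$ with $(z^Ty)^2=\|Pz\|^2\ge1-\epsilon^2$. Bessel's inequality for $u_1,\ldots,u_{j-1},z$ gives $w:=\sum_{i<j}(u_i^Ty)^2\le\epsilon^2$. Therefore
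\[
s^2\le\|A^Ty\|^2=\sum_i\sigma_i^2(u_i^Ty)^2\le w\sigma_1^2+(1-w)\sigma_j^2
\le\epsilon^2\sigma_1^2+(1-\epsilon^2)\sigma_j^2.\qedhere
\]
\end{proof}

Thus, compared with removing $u_1,\ldots,u_d$, deflation by $Q$ can only raise the singular values. This explains why no safety margin between $\theta$ and $\sigma_k$ appears in the next theorem.

\begin{theorem}\label{thm:rank}
Let $A$ satisfy \eqref{gap}, let $Q\in\R^{m\times d}$ have orthonormal columns, and put $P=I-QQ^T$ and $\epsilon=\dev(Q,U_{(k)})$. If
\begin{equation}\label{cond}
\epsilon^2\sigma_1^2+(1-\epsilon^2)\sigma_{k+1}^2<\theta^2,
\end{equation}
then $\rank_\theta(PA)=k-d$, and $0\le\sigma_{j-d}(PA)-\sigma_j\le\epsilon\sigma_1$ for $j>k$. In particular, Theorem~\ref{thm:main}{\rm(i)} holds.
\end{theorem}

\begin{proof}
Condition \eqref{cond} forces $\epsilon<1$. So no unit vector of $\Ran(Q)$ is orthogonal to $\Ran(U_{(k)})$, and $d\le k$. Apply Lemma~\ref{lem:defl} with $t=k$. The first $k-d$ singular values of $PA$ are at least $\sigma_k>\theta$ by \eqref{low}, and the next is less than $\theta$ by \eqref{up}. The same two bounds give the error estimate. Finally, $\sigma_{k+1}+\epsilon\sigma_1<\theta$ implies \eqref{cond}.
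\end{proof}

The choice $Q=Q_{[\ell]}$ and $d=t=b\ell$ in Lemma~\ref{lem:defl} gives Theorem~\ref{thm:main}(ii) without either of its hypotheses.

\begin{corollary}\label{cor}
For $0\le b\ell\le n$ and all $j\ge1$, we have $0\le\sigma_j(P_\ell A)-\sigma_{b\ell+j}\le\epsilon_\ell\sigma_1$.
\end{corollary}

The numbers $\sigma_{b\ell+j}$ are the singular values of $(I-U_{(b\ell)}U_{(b\ell)}^T)A$, so the corollary also compares $P_\ell A$ with the exactly deflated matrix. It remains to collect the estimates for step $\ell$.

\begin{theorem}\label{thm:step}
Assume only that $\sigma_{b\ell}>0$, and condition on $Q_{[\ell-1]}$. Almost surely, $Q_\ell$ has $b$ columns, all orthogonal to $Q_{[\ell-1]}$, and \eqref{m1} and \eqref{m2} hold, the latter even with $\|H\|$ in place of $\|G_2\|\|G_1^{-1}\|$. Moreover,
\begin{equation}\label{s1}
0\le\tilde\sigma_j-\sigma_{b(\ell-1)+j}\le\epsilon_{\ell-1}\sigma_1\quad(j\ge1),\qquad
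\tau_b\le\frac{\sigma_{b\ell+1}+\epsilon_{\ell-1}\sigma_1}{\sigma_{b\ell}},
\end{equation}
and $\|H\|\le3\sqrt{b(n-b)}/\delta$ with probability at least $1-\delta$. In particular, Theorem~\ref{thm:main}{\rm(iii)} holds.
\end{theorem}

\begin{proof}
Corollary~\ref{cor} at step $\ell-1$ gives \eqref{s1} and $\tilde\sigma_b\ge\sigma_{b\ell}>0$. The orthogonal matrix $[X_1~X_2]$ is fixed by the conditioning, so $G_1$ and $G_2$ are independent Gaussian matrices. Lemma~\ref{lem:gauss} bounds $\|H\|$, and Theorem~\ref{thm:block} applies almost surely. Since $\Ran(Q_\ell)\subseteq\Ran(B)$ is orthogonal to $\Ran(Q_{[\ell-1]})$,
\[
(I-Q_\ell Q_\ell^T)B=P_\ell A,\qquad Q_\ell^TB=Q_\ell^TA.
\]
Hence \eqref{b1} and \eqref{b2} give \eqref{m1} and the stronger form of \eqref{m2}. For the last assertion, the gap hypothesis of Theorem~\ref{thm:main}(iii) reads $\sigma_{b\ell}-\epsilon_{\ell-1}\sigma_1>\sigma_{b\ell+1}+\epsilon_{\ell-1}\sigma_1$. It implies $\sigma_{b\ell}>0$ and turns \eqref{s1} into \eqref{m3}. Also $3\sqrt{b(n-b)}/\delta\le\mathcal C_{\delta,b,b}$.
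\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The preliminary result \cite[Theorem 3.2]{ly} contains two further estimates. They were not needed above, but the same arguments give them.

First, let $B=A$ and $b\le t\le n$. In \eqref{Z} we have $\|Zx\|\ge\|x\|$, and the component of $Zx$ orthogonal to $\Ran(U_{(t)})$ has the last $n-t$ entries of $Fx$ as its coordinates. Hence
\[
\dev(Q_1,U_{(t)})\le(\sigma_{t+1}/\sigma_b)^{2q+1}\|H\|.
\]

Second, the proof of Lemma~\ref{lem:gauss} applies to the matrix $\|G_2\|G_1^{-1}$, with $\|G_2\|$ in place of $\|f\|$. Gordon's bound $\E\|G_2\|\le\sqrt{n-b}+\sqrt b$ \cite[Proposition 10.1]{hmt} then shows that, with probability at least $1-\delta$,
\[
\|G_2\|\|G_1^{-1}\|\le3\sqrt b\,\big(\sqrt{n-b}+\sqrt b\big)/\delta\le\mathcal C_{\delta,b,b}.
\]
\end{remark}

\section{An extremal example}

Condition \eqref{cond} is sharp, up to the case of equality, for every $A$ satisfying \eqref{gap} and every $1\le d\le k$. Given $0\le\epsilon<1$, put $c=\sqrt{1-\epsilon^2}$ and
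\[
Q=[\,cu_1+\epsilon u_{k+1}~~u_2~\ldots~u_d\,],\qquad\text{so that}\qquad\dev(Q,U_{(k)})=\epsilon.
\]
The vector $\epsilon u_1-cu_{k+1}$ and the vectors $u_i$ with $i>d$, $i\ne k+1$, form an orthonormal basis of $\Ran(Q)^\perp$. Their images under $A^T$ are orthogonal. Apart from zeros, the singular values of $(I-QQ^T)A$ are therefore
\[
\sigma_{d+1},\ldots,\sigma_k,\qquad
\big(\epsilon^2\sigma_1^2+(1-\epsilon^2)\sigma_{k+1}^2\big)^{1/2},\qquad
\sigma_{k+2},\ldots,\sigma_n.
\]
If the inequality in \eqref{cond} is reversed, the numerical rank is $k-d+1$.

For instance, take $\sigma_1=1$, $\sigma_k=0.101$, $\sigma_{k+1}=0.099$ and $\theta=0.1$. Theorem~\ref{thm:main}(i) asks for $\epsilon<0.001$. Theorem~\ref{thm:rank} allows every $\epsilon\le0.014$, and the example shows that the conclusion can fail at $\epsilon=0.015$.

\section{Conclusion}

The guarantees of Liu and Yu for blocked randomized deflation follow from three short arguments: a dimension count for the deflated spectrum, one basis of the sampled subspace, and a scalar Gaussian estimate. The resulting condition for the decrease of the numerical rank is sharp. The residual and singular value bounds hold at every step $\ell$ with $b\ell\le\rank(A)$, without a gap assumption. Like the original results, they concern exact arithmetic.

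\begin{thebibliography}{99}

\bibitem{bdm} \textsc{C. Boutsidis, P. Drineas, and M. Magdon-Ismail}, {\it Near-optimal column-based matrix reconstruction}, SIAM J. Comput., 43 (2014), pp. 687--717.

\bibitem{ekn} \textsc{E. N. W. Epperly, D. Kressner, and Y. Nakatsukasa}, {\it Randomized algorithms in numerical linear algebra for scientific computing}, arXiv:2610.38157 (2026).

\bibitem{gv} \textsc{G. H. Golub and C. F. Van Loan}, {\it Matrix Computations}, 4th ed., Johns Hopkins University Press, Baltimore (2013).

\bibitem{gu} \textsc{M. Gu}, {\it Subspace iteration randomization and singular value problems}, SIAM J. Sci. Comput., 37 (2015), pp. A1139--A1173.

\bibitem{hmt} \textsc{N. Halko, P. G. Martinsson, and J. A. Tropp}, {\it Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Rev., 53 (2011), pp. 217--288.

\bibitem{kn} \textsc{A. V. Knyazev}, {\it Computation of Eigenvalues and Eigenvectors in Mesh Problems: Algorithms and Error Estimates} (1986, in Russian); English translation, arXiv:2612.00465 (2026).

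\bibitem{ka} \textsc{A. V. Knyazev and M. E. Argentati}, {\it Rayleigh--Ritz majorization error bounds with applications to FEM}, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 1521--1537; arXiv:math/0701784.

\bibitem{llz} \textsc{T. L. Lee, T. Y. Li, and Z. Zeng}, {\it A rank-revealing method with updating, downdating, and applications. Part II}, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 503--525.

\bibitem{lg} \textsc{Q. Liu and J. Gu}, {\it Fast adaptive tubal rank-revealing algorithm for t-product based tensor approximation}, arXiv:2508.08557 (2025).

\bibitem{ly} \textsc{Q. Liu and Y. Yu}, {\it Efficient adaptive randomized algorithms for fixed-threshold low-rank matrix approximation}, arXiv:2508.07553 (2025).

\bibitem{mv} \textsc{P. G. Martinsson and S. Voronin}, {\it A randomized blocked algorithm for efficiently computing rank-revealing factorizations of matrices}, SIAM J. Sci. Comput., 38 (2016), pp. S485--S507.

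\bibitem{pa} \textsc{B. N. Parlett}, {\it The Symmetric Eigenvalue Problem}, SIAM, Philadelphia (1998).

\bibitem{sa} \textsc{A. K. Saibaba}, {\it Randomized subspace iteration: Analysis of canonical angles and unitarily invariant norms}, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 23--48.

\bibitem{sst} \textsc{A. Sankar, D. A. Spielman, and S.-H. Teng}, {\it Smoothed analysis of the condition numbers and growth factors of matrices}, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 446--476.

\bibitem{ygl} \textsc{W. Yu, Y. Gu, and Y. Li}, {\it Efficient randomized algorithms for the fixed-precision low-rank matrix approximation}, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 1339--1359.

\end{thebibliography}
\end{document}
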